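# ONE FAST DIRECTION IS NEARLY FREE, TWO ARE NOT: QUERY COMPLEXITY UNDER COORDINATE-WISE HESSIAN DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic proxy of a loss function can be faithful along most directions and poor along a few. We ask how much an optimizer gains by knowing which. Suppose that the initial gap is at most $\Delta$, the Hessian has norm at most $L_\sigma$, and, in a fixed and known orthonormal frame, the proxy errs by at most $\frac16\sum_iL_i|h_i|^3$, where $L_1\ge L_2\ge L_3=\dots=L_n$. For small $\epsilon$ and large $n$, we prove that finding a point with gradient norm at most $\epsilon$ takes

$$\Delta\cdot\min\left\{L_2^{1/3}L_3^{1/6}\,\epsilon^{-3/2},\ \ L_\sigma^{1/2}L_3^{1/4}\,\epsilon^{-7/4}\right\}$$

exact second-order queries, up to logarithmic factors. The lower bound covers randomized algorithms that see derivatives of all orders, and a deterministic algorithm attains it. The largest drift parameter does not appear. Two directions of unrestricted drift, however, raise the exponent to $7/4$, although those two directions alone cost $O(\epsilon^{-1})$ and the others alone cost $O(\epsilon^{-3/2})$.

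## 1 INTRODUCTION

A second-order optimizer is useful only over distances on which the Hessian stays roughly constant. The standard theory measures this distance with one Lipschitz constant, so the direction in which curvature drifts fastest sets the guarantee for the whole model. If only a few directions drift quickly, must we pay for them?

Anonymous (2027) propose two ways to pay less. Their algorithm ELMO gives each direction its own drift parameter and minimizes the resulting separable cubic bound. Their meta-algorithm AMOS sends fast directions to a first-order optimizer and slow directions to a second-order one, and its analysis charges the two blocks additively. Neither result says what the best possible algorithm achieves. The optimality of ELMO concerns a single step, and the guarantee for AMOS is $O(\epsilon^{-2})$ even with exact gradients and one fast direction.

We settle the question, up to logarithms, for the separable cubic bound with at most two fast directions. We hold the frame fixed, as the coordinate-based implementation of AMOS does. Frames that rotate with the Hessian are outside our scope.

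**Our contributions**

1. We prove that with two fast directions, the costs of the two blocks multiply. In high dimension, every step that the slow block requires can be made to cost a full planar search (Theorem 3.4).
2. We give a hybrid algorithm that matches this bound up to logarithms and needs no drift bound along the fastest direction (Theorem 4.3).
3. Under the stronger block-drift assumption used to analyze AMOS, with a fixed split, we show that one fast direction still permits the exponent $3/2$. With two, the optimal exponent lies between $5/3$ and $7/4$ (Corollary 5.1).

Appendix A contains the proofs, and Appendix B describes what remains open.

## 2 BACKGROUND AND NOTATION

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$, $n\ge3$, is twice continuously differentiable, $f(0)-\inf f\le\Delta$, and its Hessian satisfies $\|\mathcal H(\theta)\|\le L_\sigma$ everywhere.

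**Notation 1.** Norms are Euclidean or spectral, $\mathbb B(p,R)$ is a closed ball, and $[K]=\{1,\dots,K\}$. The quadratic proxy at $\theta$ is $T_\theta(h)=f(\theta)+\nabla f(\theta)^\top h+\frac12h^\top\mathcal H(\theta)h$. A point is *$\epsilon$-stationary* if its gradient has norm at most $\epsilon$.

**Assumption 2 (Coordinate-wise drift).** For known $L_1\ge\dots\ge L_n>0$ and all $\theta,h$,

$$|f(\theta+h)-T_\theta(h)|\le\frac16\sum_{i=1}^nL_i|h_i|^3. \tag{1}$$

We allow $L_1$ and $L_2$ to be infinite, with $\infty\cdot0=0$.

This is the two-sided bound of Anonymous (2027, Lemma 3.1), taken in a fixed frame. It does not require the Hessian to be diagonal.

**Notation 2.** Let $\mathcal F$ be the class of functions satisfying Assumptions 1 and 2. Put

$$\kappa=\frac{L_\sigma}{\sqrt{L_3\epsilon}},\qquad K_\star=\frac{\Delta\sqrt{L_3}}{\epsilon^{3/2}},\qquad m_\star=\min\left\{\Big(\frac{L_2}{L_3}\Big)^{1/3},\sqrt\kappa\right\},\qquad N_\star=K_\star m_\star .$$

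Thus $N_\star$ is the expression in the abstract. We assume throughout that $\kappa\ge1$.

**Definition 1.** A *local algorithm* chooses query points adaptively, possibly at random, and receives the germ of $f$ at each of them. In particular it receives every derivative that exists there. Its output counts as its last query. It *solves* a class if, on every member, it outputs an $\epsilon$-stationary point with probability at least $1/2$.

### 2.1 RELATED WORK

**Dimension-free bounds** With an $L$-Lipschitz Hessian, cubic regularization needs $O(\Delta\sqrt L\epsilon^{-3/2})$ queries (Nesterov & Polyak, 2006), which is optimal for local algorithms (Carmon et al., 2020). These results leave room for any coefficient between roughly $\sqrt{L_3}$ and $\sqrt{L_1}$ in our setting. The exponent $7/4$ is known as the optimal *first-order* exponent for Lipschitz Hessians (Li & Lin, 2023; Zhou, 2026; Zhou et al., 2026). Those lower bounds withhold the Hessian, whereas ours supplies it. We borrow from Carmon et al. the idea of a chain of hidden vectors revealed one at a time.

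**Low-dimensional bounds** Under Assumption 1 alone, the complexity is logarithmic on the line (Chewi et al., 2023) and $\Theta(\epsilon^{-1})$ for deterministic algorithms on the plane (Hollender & Zampetakis, 2023). On a square it is $\epsilon^{-1/2}$ up to logarithms (Vavasis, 1993; Bubeck & Mikulincer, 2020). Zhou et al. (2026) improve this to $O(\epsilon^{-1/3})$ for Lipschitz Hessians, and develop a framework that alternates trapping with descent. Further fixed-dimensional results appear in arXiv:2612.42959, 2612.44190 and 2612.46252.

This is the closest earlier work. Our factor $m_\star$ is the cost of planar trapping on a square of side $\sqrt{\epsilon/L_3}$. Hiding a valley along an unpredictable walk (Benjamini et al., 1998) follows Bubeck & Mikulincer, and our walk is the multiscale construction of Häggström & Mossel (1998). Our algorithm combines trapping with the descent order of Ekeland (1974). What we add is a coupling that forces about $K_\star$ planar searches within the same two coordinates, and a trap whose cost depends on neither $n$ nor $L_1$.

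## 3 A LOWER BOUND FOR TWO FAST DIRECTIONS

Adding a hard planar function to a hard function of the slow variables only adds their costs, so the blocks must interact. We use one fast coordinate $t$ as a clock that runs through $K$ stages. In each stage, a valley of width about $1/m$ wanders in the other fast coordinate $x$. At its end, the gradient discloses a hidden vector $u_i$, the *key* for a slow block $y_i$. Holding this key makes the next valley visible. The difficulty is to arrange this without creating stationary points anywhere along the way.

### 3.1 THE HARD FUNCTION

**Notation 3.** Fix a smooth $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\psi'\le2$ on $(0,1)$. Let $\Psi(s)=\int_{-\infty}^s\psi$, and define

$$\begin{aligned}
\beta(z)&=\psi(1-\|z\|^2),& w(s)&=\psi(s)\psi(3-s),\\
B(s)&=\Psi(s-1)-\Psi(s-13),\quad& a(s)&=2\Psi(s)-4\Psi(s-5)+2\Psi(s-10).
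\end{aligned}$$

The window $w$ equals $1$ on $[1,2]$, vanishes outside $(0,3)$, and has $|w'|\le2$. We have $0\le B\le12$. The depth $a$ is nonnegative, vanishes outside $(0,11)$, and is at least $2$ on $[2,6]$. Moreover $|a'|\le2$, with $a'=2$ on $[1,5]$ and $a'\le0$ on $[6,\infty)$.

**Notation 4.** Let $K,d,b\ge1$ be integers, $m=2^b$ and $\mu=1/100$. The variables are $t,x\in\mathbb R$ and $y_1,\dots,y_K\in\mathbb R^d$. The hidden data are keys $u_i\in\{\pm2/\sqrt d\}^d$ and velocities $v_{i,r}\in[-1,1]$, for $i\in[K]$ and $r\in[m]$. Put $s_i=t-12(i-1)$ and

$$\begin{aligned}
g_i(t)&=\sum_{r=1}^m v_{i,r}\,\psi\big(m(s_i-3)-r+1\big),\quad& q_i&=\beta\big(mx-g_i(t)\big),\\
k_i&=\beta(y_i-u_i),& \varphi_i&=e^{-\|y_i-u_i\|^2},
\end{aligned}$$

with $k_0=\varphi_0=1$. Finally, let $\nu(x)=\exp(-\sqrt{x^2+m^{-2}})$.

The hard function is

$$\begin{aligned}
F={}&-3t+4\Psi(t-1)+\Psi(|x|-3)+\sum_{i=1}^K\Psi(\|y_i\|-3)-\sum_{i=1}^KV_i,\\
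V_i={}&k_i\big(1+\varphi_{i-1}+4B(s_i)\big)+k_{i-1}q_i\big(a(s_i)+\mu\,w(s_i-4)\varphi_i\big)+\mu\,w(s_i)\nu(x).
\end{aligned}\tag{2}$$

The first term of $V_i$ retains key $i$, restores key $i-1$ if it was dropped, and advances the clock. The second is the valley, which discloses $u_i$ after it has finished wandering. The third guides $x$ to the entrance of the valley.

**Lemma 3.1 (Regularity).** *There is an absolute constant $C_0\ge1$ such that $F(0)-\inf F\le C_0K$ and $\|\nabla^2F\|\le C_0m^2$. Moreover, for every direction $h=(h_t,h_x,h^{(1)},\dots,h^{(K)})$ and every direction $z$ with $z_t=z_x=0$,*

$$|D^3F[h,h,h]|\le C_0\Big(m^3|h_t|^3+m^3|h_x|^3+\sum_i\|h^{(i)}\|^3\Big),\tag{3}$$

$$|D^3F[h,z,z]|\le C_0\,m\,\|h\|\,\|z\|^2.\tag{4}$$

**Lemma 3.2 (Stationary points hold every key).** *There is an absolute constant $c_0\in(0,1)$ such that $\|\nabla F\|\le c_0$ implies $\|y_i-u_i\|<1$ for all $i\in[K]$.*

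### 3.2 HIDING THE VALLEYS

Choose the keys uniformly and independently. Independently of them, let

$$v_{i,r}=\frac1b\sum_{l=0}^{b-1}\xi_{i,l,\lceil r/2^l\rceil},\tag{5}$$

where the $\xi$'s are independent and uniform on $[-1,1]$. The velocity then contains fresh randomness at every time scale.

**Lemma 3.3 (The searches accumulate).** *Let $d\ge3\ln(8K^2m)$. A local algorithm that makes at most $Km/(512b^2)$ queries to the random function $F$ queries a point with $\|y_K-u_K\|\le1$ with probability less than $1/2$.*

Rescaling $F$ gives our main result.

**Theorem 3.4 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda=\ln(3+N_\star)$, and suppose that $L_3=\dots=L_n$, $\kappa\ge1$, $K_\star\ge C\Lambda$ and $n\ge CK_\star\Lambda$. Then every local algorithm that solves $\mathcal F$ makes at least*

$$c\,N_\star/\Lambda^{9/4}$$

*queries in the worst case.*

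## 4 A MATCHING HYBRID ALGORITHM

Write $\theta=(t,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. Our algorithm bisects in $t$, interpolates function values in $x$, and uses the quadratic proxy in $y$. From Assumption 2 it needs only the consequence

$$|f(\theta+h)-T_\theta(h)|\le\begin{cases}L_2\|h\|^3/6,&h\parallel e_2,\\ L_3\|h\|^3/6,&h\perp e_1,e_2.\end{cases}\tag{6}$$

Throughout this section, $f$ satisfies Assumption 1 and (6).

**Notation 5.** Let $J=\max\{2,\lceil\log_2\kappa\rceil\}$, $\delta=\epsilon/(16J^2)$, $R_j=2^{-j}\sqrt{\delta/L_3}$ and $\rho=R_J$.

**Lemma 4.1 (Proxy on a slice).** *Let $0<R\le R_0$, $p\in\mathbb R^n$ and $c\in\mathbb R$. With*

$$O\Big(1+\min\big\{(L_2R^2/\delta)^{1/3},\ (L_\sigma R/\delta)^{1/2}\big\}\Big)$$

*queries, one can build a continuous $\hat f$ with $|\hat f-f|\le\delta R/2$ on $\mathbb B(p,R)\cap\{t=c\}$.*

**Definition 2.** We call $p\to q$ an *$\eta$-move* if $f(q)\le f(p)-\eta\|q-p\|$. A set $Z$ is *$\eta$-sealed at $p$* if

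$$f(z)\ge f(p)-\eta\|z-p\|-\delta\rho\qquad\text{for all }z\in Z.$$

By the triangle inequality, $\eta$-moves compose, and a set that is $\eta$-sealed stays so after an $\eta$-move. Increasing $\eta$ also preserves seals.

---
**Algorithm 1** SEAL$(p,\eta,Z)$

For $j=0,\dots,J$, skipping any round in which $Z\cap\mathbb B(p,R_j)$ is empty:

1. Set $\eta_j=\eta+2j\delta$ and build $\hat f$ on $Z\cap\mathbb B(p,R_j)$ by Lemma 4.1.
2. Let $z$ minimize $\hat f(z)+\eta_j\|z-p\|$ on this set, and query $f(z)$.
3. If $p\to z$ is an $\eta_j$-move, set $p\leftarrow z$.

Return $p$.

---

**Lemma 4.2 (Sealing).** *Let $p\in\mathbb B(o,R_0/2)$ and $Z=\mathbb B(o,R_0/2)\cap\{t=c\}$. Then SEAL uses $O(Jm_\star)$ queries and returns $q\in Z\cup\{p\}$ such that $p\to q$ is an $\eta$-move and $Z$ is $(\eta+2J\delta)$-sealed at $q$.*

---
**Algorithm 2** SLICE, started at $p=0$

1. Begin a phase. Set $o\leftarrow p$ and $\eta\leftarrow\epsilon/4$, and write $Z_c=\mathbb B(o,R_0/2)\cap\{t=c\}$. Place three markers at $o_t$ and $o_t\pm R_0/2$.
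2. Set $p\leftarrow\mathrm{SEAL}(p,\eta,Z_{o_t})$, then $\eta\leftarrow\eta+2J\delta$.
3. While one of the two gaps between markers exceeds $\rho$:
   - Let $c$ be the midpoint of a longest gap. Set $p\leftarrow\mathrm{SEAL}(p,\eta,Z_c)$, then $\eta\leftarrow\eta+2J\delta$.
   - If $p$ did not change, move the outer marker of that gap to $c$. Otherwise, take $c$ and the two ends of that gap as the markers.
4. If $\|p-o\|<R_0/4$, return $p$. Otherwise go to step 1.

---

**Theorem 4.3 (Upper bound).** *Let $f$ satisfy Assumption 1 and (6), with $L_2\ge L_3$ and $\kappa\ge1$. In every dimension $n\ge3$, SLICE returns an $\epsilon$-stationary point after*

$$O\big((1+K_\star)\,m_\star\log^3(2+\kappa)\big)$$

*queries, each for $f$, $\nabla_yf$ and $\nabla^2_{yy}f$ at one point. In particular this holds for all $f\in\mathcal F$.*

## 5 CONSEQUENCES FOR OPTIMIZER SELECTION

**How far ELMO can be improved** Suppose $f$ is linear with gradient $-2\epsilon e_1$ for a distance $\Delta/(4\epsilon)$ and then levels off. In our frame, ELMO's steps there have length $2\sqrt{\epsilon/L_1}$, so it takes $\Omega(\Delta\sqrt{L_1}\epsilon^{-3/2})$ of them. Our theorems show that, up to logarithms, $L_1$ can be replaced by $L_2^{2/3}L_3^{1/3}$. In the setting of Theorem 3.4 with $L_\sigma$ large, it can be replaced by nothing smaller.

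**How far AMOS can be improved** The analysis of AMOS assumes that the slow block of the Hessian is Lipschitz in all variables, including the fast ones (Anonymous, 2027, Assumption 4). Let $P_r$ be the projection that zeroes the first $r$ coordinates. Let $\mathcal G_r$ contain the functions satisfying Assumption 1 and

$$\|P_r(\mathcal H(\theta)-\mathcal H(\theta'))P_r\|\le\Gamma\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'.$$

**Corollary 5.1.** *Fix $\Delta,L_\sigma,\Gamma>0$ and let $\epsilon$ be sufficiently small.*

1. *$\mathcal G_1$ can be solved with $O(\Delta\Gamma^{1/2}\epsilon^{-3/2}\log^3\frac1\epsilon)$ queries.*
2. *$\mathcal G_2$ can be solved with $O(\Delta L_\sigma^{1/2}\Gamma^{1/4}\epsilon^{-7/4}\log^3\frac1\epsilon)$ queries.*
3. *If $r\ge2$ and $n\ge\epsilon^{-3/2}$, every local algorithm that solves $\mathcal G_r$ needs $\Omega(\Delta(L_\sigma\Gamma)^{1/3}\epsilon^{-5/3}/\log^2\frac1\epsilon)$ queries.*

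So with exact oracles, the $\epsilon^{-2}$ guarantee can be improved polynomially when at most two directions are routed away from the second-order optimizer. Once two are, no choice of constituent optimizers or selection rule recovers the exponent $3/2$.

## 6 CONCLUSION

We determined, up to logarithms, what per-direction drift parameters are worth in high dimension when the frame is fixed and at most two directions are fast. One fast direction can be handled by bisection. With two, a separate planar search can be hidden in every step of the slow block, and the optimal cost is the product of the number of steps and the cost of a search.

## A PROOFS

### A.1 PRELIMINARY LEMMAS

**Lemma A.1.** *For fixed $y\in\mathbb R^d$ and a uniformly random key $u$, we have $\Pr[\|y-u\|\le1]\le e^{-3d/8}$.*

*Proof.* Since $\|u\|=2$, the event implies $y\ne0$ and $2y^\top u\ge\|y\|^2+3\ge2\sqrt3\|y\|$. The variable $u^\top y/\|y\|$ is a sum of independent random signs whose squared coefficients sum to $4/d$. Apply Hoeffding's inequality at level $\sqrt3$. □

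**Lemma A.2.** *Let $S_{i,r}=v_{i,1}+\dots+v_{i,r}$. For $1\le j\le r\le m$ and $z\in\mathbb R$,*

$$\Pr\big[\,|S_{i,r}-z|\le2\ \big|\ v_{i,1},\dots,v_{i,j-1}\big]\le\frac{8b}{r-j+1}.$$

*Proof.* Put $k=r-j+1$. If $k=1$, take $l=0$. Otherwise choose $l$ with $k/4<2^l\le k/2$. In both cases $l\le b-1$, and $\{j,\dots,r\}$ contains a full block of $2^l$ indices that share one level-$l$ variable $\xi$ in (5).

This variable does not enter $v_{i,1},\dots,v_{i,j-1}$, and its coefficient in $S_{i,r}$ is $2^l/b$. Given all the other variables, $S_{i,r}$ is therefore uniform on an interval of length $2^{l+1}/b>k/(2b)$. It falls in a given interval of length $4$ with probability at most $8b/k$. □

### A.2 LEMMA 3.1: REGULARITY

*Proof.* We have $F(0)=0$ and $-3t+4\Psi(t-1)\ge-3t+4\max\{t-2,0\}\ge-6$. The other $\Psi$-terms are nonnegative, and each $V_i$ is bounded by an absolute constant. This proves the gap bound.

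At most one summand of $g_i$ has nonzero derivatives at any $t$, so $g_i^{(k)}=O(m^k)$ for $k=1,2,3$. Thus every function of $(t,x)$ in (2) has $k$-th derivative of norm $O(m^k)$. Every function of a single $y_i$ in (2) has $k$-th derivative of norm $O(1)$, uniformly in $d$. For $\Psi(\|y_i\|-3)$ this uses that it vanishes on $\|y_i\|\le3$.

Each $V_i$ is a sum of boundedly many products of bounded functions of these kinds, involving only $t,x,y_{i-1},y_i$. It is locally independent of $(t,x)$ unless $s_i\in[0,14]$, which holds for at most two indices $i$. With $h^{(0)}=0$, set

$$[h]_i=\mathbf 1_{s_i\in[0,14]}\,m(|h_t|+|h_x|)+\|h^{(i-1)}\|+\|h^{(i)}\|.$$

The product rule gives $|D^2V_i[h,h]|=O([h]_i^2)$ and $|D^3V_i[h,z,z]|=O([h]_i[z]_i^2)$ for all $h,z$. For $k=2,3$,

$$\sum_i[h]_i^k=O\Big(m^k|h_t|^k+m^k|h_x|^k+\sum_i\|h^{(i)}\|^k\Big),$$

which gives the Hessian bound and (3) for $\sum_iV_i$. For (4), use $[h]_i=O(m\|h\|)$ and $\sum_i[z]_i^2\le4\|z\|^2$ when $z_t=z_x=0$. Each remaining term of (2) depends on just one of $t,x,y_1,\dots,y_K$, so their sum obeys the same bounds. □

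### A.3 LEMMA 3.2: STATIONARY POINTS HOLD EVERY KEY

*Proof.* Define $r_0\in(0,1)$ by $\beta(r_0)=1-\mu$. By compactness, $|\beta'|$ has a positive minimum $c_1$ on $\{r\in\mathbb R:\mu\le\beta(r)\le1-\mu\}$. Choose

$$0<c_0<\min\{c_1,\ \mu r_0e^{-36}\},$$

and consider a point with $\|\nabla F\|\le c_0$. Call key $i$ *held* if $k_i>1-\mu$, and *missing* if $k_i<\mu$.

**Step 1: the held keys form a prefix.** If $y_i=u_i$, key $i$ is held. Otherwise let $r=\|y_i-u_i\|$, and differentiate $F$ in $y_i$ along $e=(y_i-u_i)/r$. The coefficient of $-k_i$ in $F$ is at least $1$. The coefficient of $-\varphi_i$ is

$$\alpha_i=k_{i+1}+\mu\,k_{i-1}q_i\,w(s_i-4),\qquad k_{K+1}:=0.$$

Hence

$$c_0\ \ge\ |\beta'(r)|+2\alpha_i\,re^{-r^2}+\partial_e\Psi(\|y_i\|-3).$$

The last term vanishes for $\|y_i\|\le3$. Otherwise it is at least $\psi(\|y_i\|-3)\frac{\|y_i\|-2}{\|y_i\|+2}$, which is at least $1/3$ when $\|y_i\|\ge4$. So all three terms are nonnegative, and $r<6$.

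The first term shows that key $i$ is either held or missing. If it is missing, then $r_0\le r<6$, and the second term gives

$$\alpha_i<\mu/2.\tag{7}$$

In particular, the key after a missing key cannot be held.

Suppose for a contradiction that some key is missing. Let $i$ be the first one, and put $s=s_i$. All earlier keys are held and all later keys are missing.

**Step 2: the slope of the clock.** If $t\in[0,12K)$, let $j$ be the stage with $s_j\in[0,12)$. Only this stage has nonzero terms involving $a$ or $w$. For other $t$ there are no such terms, and expressions indexed by $j$ below are omitted.

Let $\mathcal D=\partial_t+(g_j'/m)\partial_x$ if $j$ exists and $|x|\le3$, and let $\mathcal D=\partial_t$ otherwise. Since $|g_j'|\le2m$, we have $|\mathcal DF|\le3c_0$. Three terms drop out of $\mathcal DF$:

- $\mathcal Dq_j=0$, by construction when $|x|\le3$, and because $q_j$ vanishes for $|x|\ge2$.
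- $\mathcal D\Psi(|x|-3)=0$.
- $w(s_j)\,\mathcal D\nu=0$, because $g_j'=0$ when $s_j\le3$.

The terms containing $w'$ contribute at most $2\mu$ in absolute value, as the two windows are disjoint. What remains is

$$-3+4\psi(s_1-1)-4\sum_{l=1}^Kk_l\big(\psi(s_l-1)-\psi(s_{l+1}-1)\big)-k_{j-1}q_ja'(s_j).$$

The differences in the sum are nonnegative and total at most $1$. Replacing every $k_l$ by $\mathbf 1_{l<i}$ thus changes the expression by at most $6\mu$, and makes the sum telescope. Therefore

$$G:=-3+4\psi(s-1)-\mathbf 1_{j\le i}\,q_j\,a'(s_j)\qquad\text{satisfies}\qquad|G|\le3c_0+8\mu<0.1.\tag{8}$$

If $s\le1$, then $G\le-1$. If $s\ge6$, then $G\ge1$, because either $j=i$ and $a'(s)\le0$, or the last term is absent. So $1<s<6$, $j=i$, and $G=-3+4\psi(s-1)-q_ia'(s)$.

**Step 3: the valley.** The terms of $F$ that now depend on $x$ are

$$\Psi(|x|-3),\qquad-k_{i-1}q_i\big(a(s)+\mu w(s-4)\varphi_i\big),\qquad-\mu w(s)\nu(x).$$

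Each has an $x$-derivative that is zero or has the sign of $x-g_i/m$. For the first this uses $|g_i/m|\le1$, and for the third it uses $g_i=0$ wherever $w(s)\ne0$. Each derivative is therefore at most $c_0$ in absolute value. The first gives $|x|<4$.

Suppose $s\le2$, so that $w(s)=1$ and $g_i=0$. If $m|x|\ge r_0$, then

$$\mu|\nu'(x)|=\mu\,\nu(x)\frac{m|x|}{\sqrt{m^2x^2+1}}\ge\frac{\mu r_0e^{-5}}2>c_0,$$

which is impossible. So $q_i>1-\mu$ and $G\le1-2(1-\mu)$, contradicting (8).

Suppose $2<s<6$. Then $k_{i-1}a(s)\ge1$, so $|\beta'(mx-g_i)|\le c_0$. Hence $q_i<\mu$ or $q_i>1-\mu$, and three cases remain.

- If $q_i<\mu$, then $G\ge1-2\mu$, contradicting (8).
- If $q_i>1-\mu$ and $s\le5$, then $G\le1-2(1-\mu)$, contradicting (8).
- If $q_i>1-\mu$ and $s>5$, then $\alpha_i\ge\mu(1-\mu)^2$, contradicting (7).

Thus every key is held, and in particular $\|y_i-u_i\|<1$ for all $i$. □

### A.4 LEMMA 3.3: THE SEARCHES ACCUMULATE

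*Proof.* Let $N\le Km/(512b^2)$ bound the number of queries. We find a place in the chain of valleys that the algorithm examines too lightly to cross.

**Columns and cuts.** A point with $3\le s_i<12$ lies in *column* $(i,r)$, where $r=\min\{m,\lfloor m(s_i-3)\rfloor+1\}$. Each point lies in at most one column. Near a point in column $(i,r)$, the function $g_i$ depends only on $v_{i,1},\dots,v_{i,r}$. At that point, $|g_i-S_{i,r}|\le1$.

Fix a *cut* $(i,j)\in[K]\times[m]$. Its *past* consists of the keys and velocities of stages before $i$, together with $v_{i,1},\dots,v_{i,j-1}$. Call a query *revealing* if either

- (a) $\|y_l-u_l\|\le1$ for some $l\ge i$, or
- (b) it lies in a column $(i,r)$ with $r\ge j$, and $|mx-S_{i,r}|\le2$.

We claim that the germ of $F$ at a nonrevealing query is a function of the query and the past. The terms $V_l$ with $l<i$ involve only the past. Since (a) fails, every $k_l$ with $l\ge i$ vanishes near the query. The only other term that involves hidden data is

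$$k_{i-1}q_i\big(a(s_i)+\mu w(s_i-4)\varphi_i\big).$$

If $s_i\ge12$, it vanishes locally. In a column $(i,r)$ with $r\ge j$, the failure of (b) gives $|mx-g_i|>1$, so it again vanishes locally. In all remaining cases, $s_i<4$ and $g_i$ is locally determined by the past. The term then equals $k_{i-1}q_ia(s_i)$ locally, which proves the claim.

**A light cut.** Give a query weight $8b/(r-j+1)$ if it lies in a column $(i,r)$ with $r\ge j$, and weight $0$ otherwise. Let $W_{i,j}$ be the total weight of the algorithm's queries. In every run,

$$\sum_{i,j}W_{i,j}\le8bN\sum_{k=1}^m\frac1k\le16b^2N.$$

Some fixed cut therefore has $\mathbb EW_{i,j}\le1/32$, and hence $\Pr[W_{i,j}>1/4]\le1/8$. Use this cut.

**Simulation.** Run the algorithm with every query answered by the nonrevealing formula above. Stop after $N$ queries, or just before the total weight would exceed $1/4$. The simulated queries are determined by the past and the algorithm's random seed. Conditioning on these, Lemmas A.1 and A.2 show that some simulated query is revealing with probability at most

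$$\tfrac14+NKe^{-3d/8}<\tfrac14+\tfrac18,$$

where we used $N\le Km$ and the hypothesis on $d$.

A query with $\|y_K-u_K\|\le1$ is revealing. If the real run has a revealing query and $W_{i,j}\le1/4$, then its queries up to and including the first revealing one also occur in the simulation. The probability in the lemma is thus less than $\frac18+\frac14+\frac18=\frac12$. □

### A.5 THEOREM 3.4: LOWER BOUND

*Proof.* Let $m$ be the power of two in $[2m_\star,4m_\star)$, and set

$$d=\lceil17\Lambda\rceil,\qquad\ell=\frac{16C_0}{c_0}\,d^{1/4}\sqrt{\frac\epsilon{L_3}},\qquad K=\Big\lfloor\frac{c_0\Delta}{C_0\epsilon\ell}\Big\rfloor,\qquad f(\theta)=\frac{\epsilon\ell}{c_0}F(\theta/\ell).\tag{9}$$

For $C$ large enough, the hypotheses give $1\le K\le K_\star$, $K=\Theta(K_\star\Lambda^{-1/4})$ and $2+Kd\le n$. Let $f$ ignore any unused coordinates. Since $8K^2m\le32N_\star^2$, the hypothesis of Lemma 3.3 holds.

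We check that $f\in\mathcal F$ using Lemma 3.1. The initial gap is at most $\Delta$ by the choice of $K$. Since $m^2\le16\kappa$,

$$\|\nabla^2f\|\le\frac{C_0m^2\epsilon}{c_0\ell}\le\kappa\sqrt{L_3\epsilon}=L_\sigma.$$

Next, $C_0\epsilon/(c_0\ell^2)\le L_3/(256\sqrt d)$ and $m^3\le64L_2/L_3$. Combining (3) with $\|z\|^3\le\sqrt d\sum_k|z_k|^3$ on $\mathbb R^d$ gives

$$|D^3f[h,h,h]|\le L_2|h_1|^3+L_2|h_2|^3+L_3\sum_{k\ge3}|h_k|^3.$$

As $L_1\ge L_2$, Taylor's theorem yields (1).

An $\epsilon$-stationary point of $f$ corresponds to a point with $\|\nabla F\|\le c_0$. By Lemmas 3.2 and 3.3, an algorithm with at most $Km/(512b^2)$ queries succeeds with probability less than $1/2$ on average over the hidden data, and hence on some fixed $f\in\mathcal F$. Finally $b=O(\Lambda)$, so $Km/b^2=\Omega(N_\star\Lambda^{-9/4})$. □

### A.6 LEMMA 4.1: PROXY ON A SLICE

*Proof.* Let $\omega=\max\{(\delta R/L_2)^{1/3},(\delta R/L_\sigma)^{1/2}\}$. Divide $[p_x-R,p_x+R]$ into $\lceil2R/\omega\rceil$ equal intervals, and query $(c,x',p_y)$ for every endpoint and midpoint $x'$. This is the stated number of queries. By (6), the quadratic proxy in $y$ at each node approximates $f(c,x',y)$ within $L_3R^3/6\le\delta R/6$ for $\|y-p_y\|\le R$.

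For fixed $y$, define $\hat f(c,\cdot,y)$ on each interval as the quadratic interpolant of its three proxy values. On that interval, the Taylor polynomials of $f(c,\cdot,y)$ at the midpoint err by at most $L_2\omega^3/48$ in degree two and $L_\sigma\omega^2/8$ in degree one. One of these errors is at most $\delta R/8$.

Interpolation at three equally spaced nodes reproduces both polynomials and has Lebesgue constant $5/4$. Hence

$$|\hat f-f|\le\Big(\frac18+\frac54\Big(\frac18+\frac16\Big)\Big)\delta R=\frac{47}{96}\delta R.\qquad\square$$

### A.7 LEMMA 4.2: SEALING

*Proof.* Let $p_j$ be the point before round $j$. Each $p_j\to p_{j+1}$ is an $\eta_j$-move, so $p_0\to p_{J+1}$ is an $\eta$-move. We prove by induction that

$$f(z)\ge f(p_{j+1})-\eta_j\|z-p_{j+1}\|-\delta R_j\qquad\text{for all }z\in Z.\tag{10}$$

Suppose $\|z-p_j\|\le R_j$, and let $z_j$ be the candidate of round $j$. Whether or not it is accepted,

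$$f(p_{j+1})+\eta_j\|p_{j+1}-p_j\|\le f(z_j)+\eta_j\|z_j-p_j\|\le f(z)+\eta_j\|z-p_j\|+\delta R_j.$$

The triangle inequality gives (10).

Suppose instead that $\|z-p_j\|>R_j$. Both points lie in a ball of diameter $R_0$, so $j\ge1$. Since $\delta R_{j-1}<2\delta\|z-p_j\|$, the induction hypothesis gives $f(z)\ge f(p_j)-\eta_j\|z-p_j\|$. This inequality survives an $\eta_j$-move, so (10) holds again.

The case $j=J$ is the required seal. In round $0$, the minimum in Lemma 4.1 equals $\min\{(L_2/L_3)^{1/3},\sqrt{4J\kappa}\}\le2\sqrt J\,m_\star$. It shrinks by a factor of at least $\sqrt2$ in each later round. The total cost is $O(J+\sqrt J\,m_\star)=O(Jm_\star)$. □

### A.8 THEOREM 4.3: UPPER BOUND

*Proof.* Consider one phase. Both gaps start at $2^{J-1}\rho$ and always have the form $2^k\rho$ with $k\ge0$. The longest gap is halved within every two iterations of step 3. There are thus at most $2J$ calls to SEAL, and

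$$\epsilon/4\le\eta\le\epsilon/4+4J^2\delta=\epsilon/2$$

throughout. By Lemma 4.2, $p$ always lies on the slice of the middle marker. Every slice already passed to SEAL remains $\eta$-sealed at $p$, for the current $\eta$ and $p$.

If the phase ends with $\|p-o\|\ge R_0/4$, then $f(p)\le f(o)-\epsilon R_0/16$. Since $R_0=\sqrt{\epsilon/L_3}/(4J)$, this happens at most $64JK_\star$ times. Each phase costs $O(J^2m_\star)$, which gives the query bound.

Suppose the phase ends with $\|p-o\|<R_0/4$. The markers are $p_t$ and $p_t\pm\rho$. Since $\rho\le R_0/4$, the ball $\mathbb B(p,\rho)$ lies in the interior of $\mathbb B(o,R_0/2)$. So no marker is one of the initial outer markers, and all three slices are sealed. For $h=\pm\rho e_1$, and for every $h\perp e_1$ of norm $\rho$, we get

$$-(\eta+\delta)\rho\le f(p+h)-f(p)\le\nabla f(p)^\top h+\tfrac12L_\sigma\rho^2.$$

Here $\delta\le\epsilon/64$ and $L_\sigma\rho=2^{-J}\kappa\epsilon/(4J)\le\epsilon/8$. The components of $\nabla f(p)$ along $e_1$ and orthogonal to $e_1$ therefore both have norm at most

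$$\Big(\frac12+\frac1{64}+\frac1{16}\Big)\epsilon<\frac\epsilon{\sqrt2}.$$

Hence $p$ is $\epsilon$-stationary. □

### A.9 COROLLARY 5.1

*Proof.* Functions in $\mathcal G_1$ satisfy (6) with $L_2=L_3=\Gamma$. Functions in $\mathcal G_2$ satisfy it with $L_2=\infty$ and $L_3=\Gamma$. Parts 1 and 2 follow from Theorem 4.3.

For part 3, let $\kappa=L_\sigma/\sqrt{\Gamma\epsilon}$, and let $m$ be the largest power of two not exceeding $\kappa^{2/3}$. Put $\ell=(C_0/c_0)\sqrt{m\epsilon/\Gamma}$. Define $K$ and $f$ from $\ell$ as in (9), with $d=\lceil3\ln(8K^2m)\rceil$. For small $\epsilon$ we have $m\ge2$, $K=\Theta(\epsilon^{-4/3})$ and $2+Kd\le n$.

By Lemma 3.1, the initial gap is at most $\Delta$ and $\|\nabla^2f\|\le m^{3/2}\sqrt{\Gamma\epsilon}\le L_\sigma$. By (4), the slow block of the Hessian is Lipschitz with constant $C_0m\epsilon/(c_0\ell^2)\le\Gamma$. So $f\in\mathcal G_2\subseteq\mathcal G_r$.

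Lemmas 3.2 and 3.3 give the lower bound $Km/(512b^2)$, where $Km=\Theta(\Delta(L_\sigma\Gamma)^{1/3}\epsilon^{-5/3})$ and $b=O(\log\frac1\epsilon)$. □

## B LIMITATIONS AND FUTURE WORK

First, our frame is fixed and known. We do not claim that the hard functions satisfy the eigenvalue and eigenvector conditions of Anonymous (2027, Assumption 2), which are stated in the moving Hessian eigenbasis.

Second, our bounds match only when $L_3=\dots=L_n$. Theorem 4.3 holds for every profile, but it may not be optimal when three or more directions are fast.

Third, we do not determine the exponent for $\mathcal G_2$. The loss from $7/4$ to $5/3$ comes from the factor $m$ in (4): the slow block of our Hessian changes quickly as $x$ crosses a valley.

Finally, the upper bound counts exact queries, including function values, and does not charge for minimizing the proxies in SEAL. It marks the limit of what the available information permits. We make no claim about its running time or its behavior with noisy gradients and stale Hessians.
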